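\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,times}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\indic}{{\bf 1}}
\newcommand{\sm}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\noindent{\textbf{Proof.}}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Multipath Streaming with Limited Feedback:\\ How Fast the Gap to the Oracle Closes for I.I.D. Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stored file of $N$ chunks is streamed over $K\ge2$ independent links whose delays are i.i.d., light-tailed and non-constant, with known distributions. We determine how fast the best starvation probability approaches that of an oracle when the transmission schedule may be updated $m$ times. At critical load, with a pre-buffering time of order $\sqrt N$ and $m=O(\log N)$ tending to infinity, the gap is $\rho^{m+o(m)}$, up to an additive $O(N^{-1/2}\log^3N)$. We characterize $\rho\in(0,1)$ exactly. For two identical links $\rho\approx0.9099$, whatever the delay distribution. In underload, for an infinite file and under a Cram\'er condition, the gap between the starvation exponents is doubly exponentially small in $m$. There, $\log_2\log B+O(1)$ updates are necessary and sufficient to come within $B^\alpha$ of the oracle's pre-buffering time $B$, for any fixed $\alpha\in(0,1)$. The lower bounds allow arbitrary coding across chunks and links, and updates of unlimited size. The matching policies use no coding.
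\end{abstract}

\section{Introduction}

A receiver downloads a file over several links with random delays. It waits for a pre-buffering time $B$ and then plays one chunk per unit of time. It starves if some chunk is late. Combes, Sidi and Elayoubi~\cite{CSE} ask how to make the links behave as one aggregated link while using little feedback. They study two extremes. An \emph{oracle} knows all delays in advance, and starves only when the total number of arrivals falls behind playback. A \emph{static} policy uses no feedback, and starves as soon as one link falls behind its own share. They show that the two need pre-buffering times of the same order.

Equal orders do not mean that the links are aggregated, since a static policy cannot use the surplus of one link to cover the deficit of another. Feedback after every chunk can do so, but it costs as many messages as there are chunks. We ask how many times the receiver really has to intervene, and whether coding across the links can replace these interventions.

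Two difficulties arise. The receiver chooses when to intervene, so it can save its messages for the sample paths that need them. Also, a coded packet may depend on the whole file, so a link has no obvious share that it could fall behind.

{\bf Our contribution}: Let $\Delta_m$ be the extra pre-buffering time that the best policy with $m$ updates needs in order to match the starvation probability of the oracle. We assume independent links with i.i.d., light-tailed, non-constant delays, and prove two laws.
\begin{itemize}
\item At critical load, with $B$ of order $\sqrt N$, $m\to\infty$ and $m=O(\log N)$,
\[
\Delta_m=\sqrt N\,\rho^{\,m+o(m)}+O(\log^3N).
\]
The constant $\rho$ is given by an exit problem for Brownian motion in an orthant. For two identical links,
\[
\rho=\min_{0<s<1}\frac{2^{-s/2}}{\cos(\pi s/4)}\approx0.9099 .
\]
\item In underload, for an infinite file and under a Cram\'er condition, for all $m$ and all large $B$,
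\[
Be^{-C2^m}-C\le\Delta_m\le CBe^{-c2^m}+C\log B .
\]
\end{itemize}
So aggregation takes of order $\log B$ updates at critical load, and $\log_2\log B+O(1)$ updates in underload. Both laws hold whether or not coding is allowed. The reason is an entropy inequality: a code with little redundancy has to behave like an uncoded schedule.

Section~\ref{sec:related} discusses earlier work and section~\ref{sec:model} defines the model. Section~\ref{sec:limits} proves the lower bounds and describes the policies, which are analysed in section~\ref{sec:perf}. Section~\ref{sec:cases} computes the constants in examples, and section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\subsection{Starvation and multipath scheduling}
The link model, the oracle bound and the distinction between load regimes come from~\cite{CSE}, which is the closest work. It considers neither limited feedback nor coding. Starvation on a single link is analysed in~\cite{Xu}. Adaptive streaming over several links is treated as a Markov decision process, and solved heuristically, in~\cite{Xing}. A related problem in insurance is studied in~\cite{GK}, where two Brownian reserves avoid ruin through transfer payments. We know of no earlier result that gives the starvation probability as a function of the number of updates.

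\subsection{Coding and feedback for streaming}
Joshi, Kochman and Wornell~\cite{JKW} study how periodic feedback on an erasure channel affects the trade-off between throughput and in-order delivery. Their optimality results concern particular classes of linear codes. Coded multipath schemes are designed in~\cite{GKL,Cohen}. Our converses cover all codes and adaptively chosen feedback times, for the starvation criterion.

\subsection{Limited adaptivity}
Doubly logarithmic numbers of rounds, caused by an error that is squared at each round, are known in batched bandits~\cite{Perchet} and in stochastic makespan scheduling~\cite{Sagnol}. Our underload law has the same origin, although here the squaring acts on a large deviations exponent. Restarting whenever one site exhausts its share is a standard idea in distributed threshold monitoring~\cite{CMY}, and both of our policies use it. The last step of our converse at critical load adapts the tilting argument which shows that adaptivity does not improve the Chernoff exponent in channel discrimination~\cite{Hayashi}.

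\section{The model}\label{sec:model}

\subsection{Basic description}
For $x\in\RR^K$ we write $\sm x=\sum_kx_k$ and $\|x\|=\max_k|x_k|$. Vectors are compared coordinatewise.

The file has $N$ chunks, which are independent and uniform on a finite alphabet. The unit of entropy is one chunk. Each of $K\ge2$ links sends packets back to back, and the $\ell$-th packet of link $k$ takes time $X_k(\ell)$. A packet is one symbol of the alphabet, and it may be any function of the file. Let $D_k(t)$ be the number of arrivals on link $k$ by time $t$. Let $e_k(t)$ be the residual delay of the packet then in transit.

A \emph{plan} assigns a function of the file to each packet that has not yet started. An \emph{$m$-policy} chooses an initial plan and replaces it at most $m$ times. The times of these \emph{updates} and the new plans may depend on past arrival times and on independent randomness. Packets in transit keep their content. A policy is \emph{uncoded} if every packet is a chunk.

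Starvation occurs if some chunk $n$ is not determined by the packets received by time $B+n$. Let $P_m(B)$ be the infimum of its probability over all $m$-policies. Set $T=N+B$, and define the \emph{level} and the oracle's starvation probability:
\[
Q(t)=B+\sm{D(t)}-t,\qquad P^\star(B)=\PP[\exists t\le T: Q(t)\le-1].
\]
This event says that $\sm{D(B+n)}<n$ for some $n\le N$, so $P^\star$ is the lower bound of~\cite[Theorem 1(i)]{CSE}. Every policy starves on it. An oracle attains $P^\star$ by placing chunk $n$ in the $n$-th packet to arrive. The extra pre-buffering time is
\[
\Delta_m(B)=\inf\{g\ge0: P_m(B+g)\le P^\star(B)\}.
\]
Note that $Q$ decreases at unit speed and jumps only upwards.

\subsection{Assumptions}
\begin{assumption}[I.i.d. delays, independent links]\label{as:iid}
The delays are positive and independent. On link $k$ they have a common law with mean $\mu_k$ and variance $\sigma_k^2>0$, and $G_k(a)=\log\EE[e^{aX_k(1)}]$ is finite near $0$.
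\end{assumption}
This assumption holds throughout. Set $r_k=1/\mu_k$, $R=\sm r$ and $v_k=\sigma_k^2/\mu_k^3$. We study two regimes.
\begin{itemize}
\item \underline{Critical regime}: $R=1$, $N\to\infty$, $B/\sqrt N$ stays in a compact subset of $(0,\infty)$, and $m\le C_0\log N$ for an arbitrary fixed $C_0$.
\item \underline{Underload}: $R>1$, $N=\infty$, $B\to\infty$, and the next assumption holds.
\end{itemize}
\begin{assumption}[Cram\'er condition]\label{as:cramer}
There are $\theta>0$ and $a_1,\dots,a_K>0$ such that $G_k$ is finite near $a_k$, $G_k(a_k)=\theta$ for all $k$, and $\sum_ka_k=\theta$.
\end{assumption}
The letters $c,C$ denote positive constants that may change from line to line. They may depend on the links and on parameters fixed earlier, but not on $N$, $B$, $m$ or the policy.

\subsection{Applicability of the model}
An update is a message from the receiver to the sender. It may be arbitrarily long and it takes effect at once, which only strengthens the lower bounds. The receiver observes its own arrivals at no cost and knows the delay distributions. As in~\cite{CSE}, it cannot influence the delays, for instance by aborting a transmission. The static policies of~\cite{CSE} are uncoded $0$-policies.

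\subsection{Probabilistic tools}
Let $\cF_t$ be generated by the policy's randomness and by the delays of all packets started by time $t$, including those in transit. After a stopping time $S$, the delays of the packets not yet started have their original law and are independent of $\cF_S$.

Let $W=(W_1,\dots,W_K)$ be independent driftless Brownian motions with variances $v_k$ per unit time. In the critical regime we set $L=\log^2N$, and call a probability \emph{negligible} if it is $O(e^{-cL})$.

\begin{lemma}\label{lem:renewal}
(i) For $t_0\ge2$, let $\Xi(t_0)$ be the least $x\ge1$ such that $\|D(t+u)-D(t)-ru\|\le x+\sqrt{xu}$ for all $t,u\ge0$ with $t+u\le t_0$. Then $\PP[\Xi(t_0)>x]\le Ct_0^2e^{-cx}$.

(ii) In the critical regime, let $S$ be a stopping time with $\|e(S)\|\le L$. Conditionally on $\cF_S$, the delays can be coupled with $W$ so that, except with negligible probability, all packets started in $(S,S+3N]$ have delay at most $L$ and
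\[
\sup_{u\le3N}\|D(S+u)-D(S)-ru-W(u)\|\le CL .
\]
\end{lemma}
\bp (i) Let $y\ge1$ and $n_0=\lceil C(t_0+y)\rceil$. By Bernstein's inequality, except with probability $Cn_0^2e^{-cy}$, every sum of $n$ consecutive delays among the first $n_0$ of a link is within $y+\sqrt{yn}$ of its mean. Then $D_k(t_0)<n_0$. A window of length $u$ with $n$ arrivals contains $n-1$ whole delays and is covered by $n+1$ delays. Hence $|n-r_ku|\le C(y+\sqrt{yu})$. Take $y=cx$.

(ii) We use the strong approximation of~\cite{CHS}. A renewal counting process $D_k$ as in assumption~\ref{as:iid} can be coupled with $W_k$ so that, for $t_0\ge2$ and $x>0$,
\[
\PP\Big[\sup_{t\le t_0}|D_k(t)-r_kt-W_k(t)|>C\log t_0+x\Big]\le Ce^{-cx}.
\]
Apply it with $x=L$ from time $S+e_k(S)$ on. Shifting time by at most $L$ changes $r_ku+W_k(u)$ by $O(L)$ uniformly, except with negligible probability. The claim on the delays is a union bound. \ep

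The minimum of $\sm W$ on $[0,u]$ has a half-normal law, with density at most $C/\sqrt u$. So in the setting of (ii), for every interval $I$ and $1\le u\le3N$,
\begin{equation}\label{eq:min}
\PP\Big[\inf_{[S,S+u]}Q-Q(S)\in I\,\Big|\,\cF_S\Big]=\PP\Big[\min_{[0,u]}\sm W\in I\Big]+O(L/\sqrt u).
\end{equation}

In underload we use the usual exponential change of measure. Under $\tP$, the law of each delay of link $k$ is multiplied by $e^{a_kx-\theta}$. The rates become $\tilde r_k=1/G_k'(a_k)$, and $\tilde r_k<a_k/\theta$ by strict convexity. Hence $\tilde R=\sm{\tilde r}<1$, and under $\tP$ the level drifts down at speed $\nu=1-\tilde R$. By time $t$, link $k$ has started $D_k(t)+1$ packets, whose delays sum to $t+e_k(t)$. Thus at any finite stopping time $S$,
\begin{equation}\label{eq:lr}
\frac{d\PP}{d\tP}\Big|_{\cF_S}=\exp\Big(\theta\,(Q(S)-B+K)-\sum_ka_ke_k(S)\Big).
\end{equation}
In this regime we set $L=C\log B$ with $C$ large. Suppose that $\|e(S)\|\le L$ and $-1\le y\le Q(S)\le B$. With conditional $\tP$-probability at least $1/2$, the level reaches $y$ within time $B^2$, and all delays started meanwhile are at most $L$. So \eqref{eq:lr} gives
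\begin{equation}\label{eq:descent}
\PP[Q\text{ reaches }y\text{ after }S\mid\cF_S]\ge B^{-C}e^{-\theta(Q(S)-y)},\qquad B^{-C}e^{-\theta B}\le P^\star(B)\le Ce^{-\theta B}.
\end{equation}

\section{Performance limits and algorithms}\label{sec:limits}

\subsection{Fundamental limits of coding}
Fix the functions carried by all packets. For $x\in\mathbb N^K$, let $Y(x)$ consist of the first $x_k$ packets of each link $k$. Define the \emph{waste} $w(x)=\sm x-H(Y(x))$, where $H$ is the entropy over the random file. The waste is nonnegative and nondecreasing in $x$. Along a sample path we write $w_t$ for the waste of the packets received by time $t$, which is nondecreasing in $t$.

Waste is lost for good:
\begin{equation}\label{eq:waste}
\text{if $Q(t)\le w_t-1$ for some $t\le T$, then starvation occurs.}
\end{equation}
Indeed, the received entropy is then at most $t-B-1<\lfloor t-B\rfloor$.

The next lemma shows that a code with little waste gives each link a share that no other link can supply.

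\begin{lemma}\label{lem:code}
For every $z\in\mathbb N^K$ and $n\le N$ there is $d=d(n,z)\in\mathbb N^K$ with $\sm d\ge n-Kw(z)$ and the following property. If $x\le z$ and $Y(x)$ determines chunks $1,\dots,n$, then $x\ge d$.
\end{lemma}
\bp Let $M$ denote these chunks. If $Y(z)$ does not determine $M$, any large $d$ works. Otherwise, let $d_k$ be the smallest value to which the $k$-th coordinate of $z$ can be lowered, the others being fixed, while $M$ remains determined. The stated property follows by monotonicity.

Let $V_0=Y(d)$, and let $V_k$ be packets $d_k+1,\dots,z_k$ of link $k$. Write $V_{<k}=(V_0,\dots,V_{k-1})$ and $V_{-k}=(V_j)_{0\le j\le K,\,j\ne k}$. Then $(M,V_{<k})$ is a function of $V_{-k}$. Moreover $H(V_k)\le z_k-d_k$, and
\[
H(V_k\mid V_{-k})=H(Y(z))-H(V_{-k})\ge z_k-d_k-w(z).
\]
Therefore
\[
H(M\mid V_0)=\sum_{k=1}^KI(M;V_k\mid V_{<k})\le\sum_{k=1}^K\big(H(V_k)-H(V_k\mid V_{-k})\big)\le Kw(z),
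\]
and $n=H(M)\le\sm d+Kw(z)$. \ep

\subsection{Fundamental limits in the critical regime}
On the diffusion scale, a plan divides the level among the links in a predetermined way. Call \emph{split} a continuous, eventually constant function $h:[0,\infty)\to\RR^K$ with finitely many linear pieces and $\sm h\equiv1$. Define
\[
Z=1+\sm W,\qquad \tau_h=\inf\{t\ge0:\min_k(h_k(t)+W_k(t))\le0\},\qquad\xi_h=Z(\tau_h).
\]
Thus $\xi_h\ge0$ is the level that remains when the first link runs dry. The constant in our main result is
\begin{equation}\label{eq:rho}
\rho=\inf_h\ \inf_{0<s<1}\EE[\xi_h^s].
\end{equation}
Since $Z$ is the likelihood ratio for conditioning the level to stay positive, $-\log\rho$ can be read as the largest Chernoff information about the oracle's survival that can be collected during one plan. Set $\kappa_s=s(1-s)\sm v/2$.

\begin{lemma}\label{lem:bm}
(i) $\EE[\xi_h^s]=1-\kappa_s\EE\int_0^{\tau_h}Z(t)^{s-2}dt$ for every split $h$ and $0<s<1$.

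(ii) $\PP[Z\text{ hits }1/A\text{ before }\tau_h]+A\,\PP[Z\text{ hits }A\text{ before }\tau_h]\to0$ as $A\to\infty$, uniformly in $h$.

(iii) $0<\rho<1$.
\end{lemma}
\bp (i) We have $Z>0$ before $\tau_h$. So $\tau_h<\infty$ and $\PP[\sup_{t\le\tau_h}Z(t)\ge x]\le1/x$. Hence $\sup_{t\le\tau_h}Z(t)^s$ is integrable, and the claim follows from It\^o's formula by localization.

(ii) Let $T_0=0$, and let $T_{i+1}$ be the first time after $T_i$ at which $Z/Z(T_i)\in\{1/4,4\}$. Suppose that $T_i<\tau_h$ and put $z=Z(T_i)$. The numbers $h_k(T_i+z^2)+W_k(T_i)$ sum to $z$, so one of them is at most $z/2$. For that $k$, consider the event that $W_k$ drops by more than $z/2$ over $[T_i,T_i+z^2]$ while $Z$ stays in $(z/4,4z)$. Because $K\ge2$, its conditional probability is at least some $p>0$, which by scaling depends only on $v$. On this event $\tau_h<T_{i+1}$. Also $Z(T_{i+1})$ has conditional mean $z$ and is at least $z/4$. By induction,
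\[
\PP[T_i<\tau_h]\le(1-p)^i,\qquad\EE[Z(T_i);T_i<\tau_h]\le(1-p/4)^i .
\]
Neither $4^{-i}$ nor $4^i$ is hit before $T_i$. So for $A\ge4^i$ these two bounds dominate the two terms in (ii), the second by the maximal inequality.

(iii) The case $i=0$ above gives $\PP[\xi_h\ge1/4]\ge p$, so $\rho\ge p/4$. Statement (i) for a constant positive split gives $\rho<1$. \ep

We now show that no coded plan does better than the best split.

\begin{lemma}\label{lem:phase}
For every $\eps>0$ there are $A,A'>1$ and $\delta\in(0,1)$ such that the following holds in the critical regime, for large $N$ and every policy. Let $S\in[B,N/2]$ be a stopping time and $q=Q(S)$. Suppose that
\[
q\ge N^{1/4},\qquad A'q^2\le N/2,\qquad\|e(S)\|\le L,\qquad w_S<\delta q,
\]
and that there has been no starvation. Let $S'$ be the first time after $S$ at which there is an update, or starvation, or the waste is at least $\delta q$. Define
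\[
E=\{S'<S+A'q^2,\ \ q/A<Q<Aq\text{ on }[S,S'],\ \ \|e(S')\|\le L\}
\]
and $\Lambda(s)=\log\EE[(Q(S')/q)^s;E\mid\cF_S]$. Then $\Lambda\ge\log\rho-\eps$ on $[0,1]$, and $|\Lambda(0)|,|\Lambda(1)|\le\eps$.
\end{lemma}
\bp Condition on $\cF_S$. All $o(1)$ terms are uniform in the policy, in the past and in $s$. Put $\hat Z(t)=Q(S+q^2t)/q$. Let $\zeta$ be the minimum of $(S'-S)/q^2$, $A'$ and the exit time of $\hat Z$ from $(1/A,A)$. By lemma~\ref{lem:renewal}(ii) and Brownian scaling, with probability $1-o(1)$,
\begin{equation}\label{eq:couple}
\big(D(S+q^2t)-D(S)-rq^2t\big)/q=W(t)+o(1)\quad\text{uniformly in }t\le2A'.
\end{equation}

\emph{Step 1: the plan yields a split.} Define $w(\cdot)$ and $d(\cdot,\cdot)$ from the contents that the packets have if no update occurs after $S$. Let $z(u)=D(S)+\lfloor ru\rfloor$. Let $u^*$ be the largest integer in $[0,A'q^2]$ with $w(z(u^*))<\delta q$, and put $z=z(u^*)$. The fluctuations of $D$ are of order $q$, while its drift over a time $q^{3/2}$ is of order $q^{3/2}$. So with probability $1-o(1)$,
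\[
D(S+u)\le z\ \text{ for }0\le u\le u^*-q^{3/2},\qquad D(S+u^*+q^{3/2})\ge z(u^*+1).
\]
The second inequality and the maximality of $u^*$ give $q^2\zeta\le u^*+q^{3/2}$.

For each deadline $B+n\in(S,S+A'q^2]$, let $t_n=(B+n-S)/q^2$. By lemma~\ref{lem:code}, the coordinates of
\[
\big(D(S)+rq^2t_n-d(n,z)\big)/q+(\delta,\dots,\delta)
\]
sum to at most $\lambda:=1+2K\delta$. Raise the first coordinate until the sum is $\lambda$, and call the result $h(t_n)$. Interpolate linearly, and extend by constants at both ends. The function $h$ is $\cF_S$-measurable, and $h(\lambda^2\cdot)/\lambda$ is a split.

If $t_n\le\zeta-2q^{-1/2}$, then $D(B+n)\le z$, no update has occurred in $(S,B+n]$, and chunks $1,\dots,n$ are determined at time $B+n$. So $D(B+n)\ge d(n,z)$, and \eqref{eq:couple} gives $h_k(t_n)+W_k(t_n)\ge\delta-o(1)$ for all $k$. The points $t_n$ are $q^{-2}$ apart and $W$ is continuous. Let $\tau$ be the first time that $\min_k(h_k+W_k)\le0$, and let $Z^\lambda=\lambda+\sm W$. We conclude that, with probability $1-o(1)$,
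\begin{equation}\label{eq:dom}
\zeta\le\tau+3q^{-1/2},\qquad|Z^\lambda-\hat Z|\le3K\delta\ \text{ on }[0,A'].
\end{equation}

\emph{Step 2: moments at time $\zeta$.} We claim that for $s\in[0,1]$,
\begin{equation}\label{eq:dynkin}
\EE[\hat Z(\zeta)^s]=1-\kappa_s\EE\int_0^\zeta\hat Z(t)^{s-2}dt+o(1).
\end{equation}
This needs an argument because $\zeta$ need not be a stopping time for $W$. Let $\varphi(x)$ be $x^s$ times a fixed smooth cut-off, compactly supported in $(0,\infty)$ and equal to $1$ on $[1/(2A),2A]$. Put
\[
M(t)=\varphi(\hat Z(t))-\tfrac12\sm v\int_0^t\varphi''(\hat Z(u))\,du .
\]
Fix a mesh $\gamma>0$. Apply lemma~\ref{lem:renewal}(ii) afresh at time $S+i\gamma q^2$, together with It\^o's formula. This shows that $\EE[M((i+1)\gamma)-M(i\gamma)\mid\cF_{S+i\gamma q^2}]=o(1)$ in $L^1$. Summing over the boundedly many $i$ with $i\gamma<\zeta$ gives $\EE[M(\gamma\lceil\zeta/\gamma\rceil)]=1+o(1)$. By \eqref{eq:couple}, the error made in replacing $\gamma\lceil\zeta/\gamma\rceil$ by $\zeta$ vanishes when $N\to\infty$ and then $\gamma\to0$. This proves \eqref{eq:dynkin}.

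On the event \eqref{eq:dom}, we have $\hat Z^{s-2}\le(1+3K\delta A)^2(Z^\lambda)^{s-2}$ before $\min(\zeta,\tau)$. Also $\hat Z^{s-2}\le A^2$ before $\zeta$ on every sample path. By lemma~\ref{lem:bm}(i) and scaling, $\kappa_s\EE\int_0^\tau(Z^\lambda)^{s-2}dt\le\lambda(1-\rho)$. Hence
\begin{equation}\label{eq:moment}
\EE[\hat Z(\zeta)^s]\ge1-\lambda(1+3K\delta A)^2(1-\rho)-o(1).
\end{equation}

\emph{Step 3: restriction to $E$.} On $E$ we have $\hat Z(\zeta)=Q(S')/q$. Take $3K\delta\le1/(2A)$. Outside $E$, up to probability $o(1)$, either $\hat Z(\zeta)=1/A$, or $\hat Z(\zeta)\in[A,A+1]$, or $\zeta=A'$. By \eqref{eq:dom}, the quantity $\EE[\max(1,\hat Z(\zeta));E^c]$ is therefore at most
\begin{multline*}
\PP[Z^\lambda\text{ hits }2/A\text{ before }\tau]+(A+1)\PP[Z^\lambda\text{ hits }A/2\text{ before }\tau]\\
+(A+1)\PP[0<Z^\lambda<2A\text{ on }[0,A']]+o(1).
\end{multline*}
By lemma~\ref{lem:bm}(ii), this is arbitrarily small if we choose $A$ large and then $A'$ large. Finally choose $\delta$ small. The lemma follows from \eqref{eq:moment}, and from \eqref{eq:dynkin} at $s=0$ and $s=1$. \ep

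We chain these phases under a measure for which $\log Q$ has almost no drift. The policy then runs out of updates while the fate of the oracle is still undecided.

\begin{theorem}\label{th:crit_low}
Consider the critical regime and $\eps\in(0,\rho)$. For all sufficiently large $m$ and $N$,
\[
P_m(B)-P^\star(B)\ge(\rho-\eps)^m .
\]
\end{theorem}
\bp Fix an $m$-policy. It suffices to show, for every $\eps<1/(28C_0)$, that with probability at least $c\rho^me^{-11\eps m}$ the policy starves and the oracle does not. Take $A,A',\delta$ from lemma~\ref{lem:phase}.

Let $S_0$ be the hitting time of the level $q_0=\sqrt Ne^{-4\eps m}$. By lemma~\ref{lem:renewal}(ii), the event
\[
E_0=\{N/8\le S_0\le N/4,\ \|e(S_0)\|\le L\}
\]
has probability at least $c$. Given $S_j$, put $q_j=Q(S_j)$. Say that the policy has \emph{failed} at $S_j$ if it has starved or $w_{S_j}\ge\delta q_j/A$. We stop at the first index $J$ at which it has failed or $|\log(q_J/q_0)|>3\eps m$.

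For $j<J$, apply lemma~\ref{lem:phase} at $S_j$. This gives a time $S_{j+1}$, an event $E_{j+1}$ and a function $\Lambda_j$. We work on the intersection of these events. A phase that does not end in failure uses an update, so $J\le m+1$. The hypotheses of the lemma hold, because $N^{1/4}\le q_j\le\sqrt Ne^{-\eps m}$ and the phases last at most $(m+1)A'Ne^{-2\eps m}\le N/4$ in total.

Let $s_j$ be the smallest minimizer of the convex function $\Lambda_j$ on $[0,1]$. If $s_j$ is interior, then $\Lambda_j'(s_j)=0$. Otherwise $|\Lambda_j'(s_j)|\le|\Lambda_j(1)-\Lambda_j(0)|\le2\eps$. Define a probability $\PP'$ on $\cF_{S_J}$ by
\[
\frac{d\PP'}{d\PP}=\frac{\indic_{E_0}}{\PP[E_0]}\prod_{j<J}\Big(\frac{q_{j+1}}{q_j}\Big)^{s_j}e^{-\Lambda_j(s_j)}\indic_{E_{j+1}}.
\]
Under $\PP'$, the increment $\log(q_{j+1}/q_j)$ is at most $\log A$ in absolute value, and its conditional mean is $\Lambda'_j(s_j)$. We apply Doob's $L^2$ inequality to the centred sums. For large $m$, with $\PP'$-probability at least $1/2$, all partial sums of $\log(q_{j+1}/q_j)$ and of $s_j\log(q_{j+1}/q_j)$ lie in $[-3\eps m,3\eps m]$.

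On this event the policy has failed at $S_J$, and $d\PP'/d\PP\le C\rho^{-m}e^{4\eps m}$. So with $\PP$-probability at least $c\rho^me^{-4\eps m}$, the policy has failed at a time $S_J\le N/2$, the level has stayed positive, $\|e(S_J)\|\le L$, and $\sqrt Ne^{-7\eps m}\le q_J\le\sqrt N$.

Given this, \eqref{eq:min} shows that $\inf_{[S_J,T]}Q\in(0,\delta q_J/A-2)$ with probability at least $cq_J/\sqrt N\ge ce^{-7\eps m}$. In that case the oracle does not starve. The policy has either starved already or starves by \eqref{eq:waste}. \ep

\subsection{Fundamental limits in underload}
Under $\tP$, while the level drains from $q$, a deviation of size $\eta q$ on one link costs only $e^{-C\eta^2q}$. Such a deviation forces an update at a level of order $\eta q$. The gain is linear in $\eta$ and the cost is quadratic, which leads to a squaring recursion.

\begin{theorem}\label{th:under_low}
In underload, for all sufficiently large $B$ and all $m\ge0$,
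\[
P_m(B)\ge c\,\exp\big(Be^{-C2^m}\big)\,P^\star(B),\qquad\Delta_m(B)\ge Be^{-C2^m}-C .
\]
\end{theorem}
\bp \emph{Step 1: forcing an update.} Let $\delta=1/(12K)$. Let $S$ be a stopping time with $q=Q(S)\le B$ and $\|e(S)\|\le L$. Let $\eta$ be at most a small constant $\eta_0$, and suppose that $\eta^2q\ge c\sqrt B$. Put
\[
u=(1-\eta)q/\nu,\qquad S'=S+u,\qquad y=D(S)+\tilde ru,\qquad z_k=\lceil y_k+\delta\eta q\rceil .
\]
Then $B+\sm y-S'=\eta q$, and $n=\lfloor\sm y-\eta q\rfloor\ge1$ chunks are due by time $S'$. As before, $w$ and $d$ refer to the packet contents in the absence of further updates. We choose a target $x^*$ as follows.
\begin{itemize}
\item If $w(z)\ge\delta\eta q$, let $x_k^*=y_k+3\delta\eta q$ for all $k$.
\item Otherwise lemma~\ref{lem:code} gives $\sm{d(n,z)}\ge\sm y-(1+2K\delta)\eta q$. So some $k$ has $d_k(n,z)\ge y_k-(\frac12+2\delta)\eta q$. Obtain $x^*$ from $y$ by lowering that coordinate by $(\frac12+4\delta)\eta q$.
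\end{itemize}
Let $E=\{\|D(S')-x^*\|\le\delta\eta q,\ \|e(S')\|\le L\}$. On $E$, the level $q'=Q(S')$ lies in $[\eta q/4,2\eta q]$. In the first case $D(S')\ge z$. In the second case $D(S')\le z$ and $D_k(S')<d_k(n,z)$. So on $E$,
\begin{equation}\label{eq:tri}
\text{an update occurs in $(S,S']$, or starvation has occurred, or $w_{S'}\ge\delta q'/2$.}
\end{equation}

To bound the probability of $E$, consider the next $\lceil2\tilde r_ku\rceil$ delays of each link $k$. Change their tilting parameter by $O(\eta)$, so that their mean becomes $u/(x_k^*-D_k(S))$. The new law $\PP'$ has relative entropy $\mathrm{KL}\le C\eta^2q$ with respect to $\tP[\,\cdot\mid\cF_S]$. Since $\eta q$ is much larger than $\sqrt q+L$, Chebyshev's inequality and a union bound on the delays give $\PP'[E]\ge1/2$. The data processing inequality yields $\tP[E\mid\cF_S]\ge\exp(-2\,\mathrm{KL}-2\log2)$. So for some constant $C_2$,
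\begin{equation}\label{eq:cost}
e^{-\theta L}\,\tP[E\mid\cF_S]\ge e^{-C_2\eta^2q}.
\end{equation}

\emph{Step 2: induction.} Let $\beta_{-1}=\min(\theta\delta/4,\,8C_2\eta_0)$ and $\beta_j=\beta_{j-1}^2/(64C_2)$. This sequence decreases, and $\beta_j\ge e^{-C2^j}$. We claim the following for $j\ge0$. If at most $j$ updates remain after $S$, $\|e(S)\|\le L$ and $\sqrt B/\beta_j\le q\le B$, then
\[
\PP[\text{starvation}\mid\cF_S]\ge e^{-(\theta-\beta_j)q}.
\]
Use step 1 with $\eta=\beta_{j-1}/(8C_2)$, so that $C_2\eta^2=\beta_j$. On $E$ we have $\beta_{j-1}q'\ge2\beta_jq\ge\sqrt B$. In each of the three cases of \eqref{eq:tri},
\[
\PP[\text{starvation}\mid\cF_{S'}]\ge e^{-(\theta-\beta_{j-1})q'}.
\]
The first case is impossible if $j=0$, and is covered by the induction hypothesis otherwise. The second is trivial. The third follows from \eqref{eq:waste} and from \eqref{eq:descent} with target level $\delta q'/2-1$. By \eqref{eq:lr} and \eqref{eq:cost},
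\[
\PP[\text{starvation}\mid\cF_S]\ge e^{-\theta q-\theta L}\,\tE[e^{\beta_{j-1}q'};E\mid\cF_S]\ge e^{-\theta q+2\beta_jq-\beta_jq},
\]
which proves the claim.

Take $S=0$. If $\beta_m^2B\ge1$, we obtain $P_m(B')\ge\frac12e^{-(\theta-\beta_m)B'}$ for all $B'\ge B$. Both statements then follow from $P^\star(B)\le Ce^{-\theta B}$. If $\beta_m^2B<1$, both are trivial once $C$ is so large that $e^{-C2^m}\le\beta_m^2$. \ep

\subsection{Efficient algorithms}\label{sec:algo}
Both policies round fractional schedules by a classical greedy rule; see~\cite{Tijdeman} for sharper versions. Let $y(n)\in\RR^K$ be nondecreasing, with $y(0)=0$ and $\sm{y(n)}=n$. Let $d_k(n)$ count the items among the first $n$ that go to link $k$. The rule gives item $n$ to a link that maximizes $y_k(n)-d_k(n-1)$. These differences sum to $1$, so the largest is positive. By induction $d_k(n)-y_k(n)<1$ for all $k$. Since these numbers sum to zero,
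\begin{equation}\label{eq:round}
-K<d_k(n)-y_k(n)<1 .
\end{equation}

{\bf Policy for the critical regime.} A plan is described by a curve $b(t)\in\RR^K$ with $\sm b\equiv B$, $b(t)=rB$ for $t\le B$, and $|b_k'|\le r_k/2$. Chunks are assigned by rounding $y(n)=r(B+n)-b(B+n)$, the file being padded with dummy chunks. Each link sends its chunks in increasing order. The \emph{link buffers} $b_k(t)+D_k(t)-r_kt$ sum to $Q(t)$. By \eqref{eq:round}, there is no starvation while they are all at least $1$.

The parameters are a split $h$ and constants $\delta,A,M$. The policy divides the level again whenever a link buffer is nearly empty. It starts doing so at a random time, which keeps the last update from concentrating near the end of the file.

Let $U_0=N/m^2$ and draw $U$ uniformly in $[U_0,2U_0]$. The initial curve is $b\equiv rB$. Let $\hat D_k$ be the renewal process formed by the delays of the packets started on link $k$ after $U$, and put $V(t)=\hat D(t)-rt$. Set $t_0=0$ and $q_0=\lfloor Q(U)\rfloor$. For $t\ge t_j$, define
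\[
Y^j(t)=q_j\,h\big((t-t_j)/q_j^2\big)+V(t)-V(t_j).
\]
Let $t_{j+1}$ be the first time at which $\min_kY_k^j\le\delta q_j$, or $\sm{Y^j}\ge Aq_j$, or $t=t_j+Aq_j^2$. Put $q_{j+1}=\sm{Y^j(t_{j+1})}=q_0+\sm{V(t_{j+1})}$. Let $J$ be the first index with $J=m$ or $q_J<\log^3N$.

For each $j<J$, an update is sent at time $U+t_j+L$. It keeps the old curve until $U+t_j+Mq_j$. From $U+t_j+2Mq_j$ on, it follows
\[
b^j(U+t)=q_j\,h\big((t-t_j)/q_j^2\big)-V(t_j)-(D(U)-rU)+(Q(U)-q_0)\,r,
\]
which satisfies $\sm{b^j}\equiv B$. In between it interpolates linearly. If an instruction cannot be carried out, the policy stops updating. No chunk is ever sent twice.

{\bf Policy for underload.} At each update, the packets in transit are written off, and they are discarded on arrival. A chunk is \emph{held} if it was received and not discarded. Otherwise it is \emph{missing}. To \emph{deal} with frequencies $f$ is to list the missing chunks in increasing order and assign them by rounding $y(i)=if$. The parameters are $J,g,A,A',\beta$, and there are three stages.

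\emph{Stage 1} consists of at most $J$ phases. A phase that starts at time $S$ deals with frequencies $\tilde r/\tilde R$. It ends at the first time $t$ such that
\[
Q(t)\le A(\mathrm{dev}(t)+g),\qquad\text{where }\mathrm{dev}(t)=\|D(t)-D(S)-\tilde r(t-S)\| .
\]
A phase is started only if the level exceeds $Ag$, and only if the previous phase, when there is one, has at least halved the level.

\emph{Stage 2} starts at some level $q$. It lasts for time $A'q$ or until $2RA'q$ packets have arrived, whichever comes first. The missing chunks are fetched in consecutive blocks of $n=\lceil\beta q\rceil$ chunks, and each block is fetched in rounds. A round splits the remaining chunks of the block evenly among the links, and ends when one link has delivered its part. Once at most $\beta n/K$ chunks remain, a last round sends all of them on every link, until one link has delivered them all.

\emph{Stage 3} deals with frequencies $r/R$ for ever.

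An ordinary round with $n'$ chunks delivers at least $\lfloor n'/K\rfloor$ of them and discards at most $K$ packets. The last round has at most $\beta n+K$ arrivals. So for large $n$, whatever the delays, a block takes a bounded number of rounds and at most $(1+2\beta)n$ arrivals. The number of blocks is also bounded. Hence the policy uses at most $J+m_0$ updates, where $m_0$ depends only on $K,R,A',\beta$.

\section{Performance evaluation}\label{sec:perf}

\subsection{Performance in the critical regime}
Each update multiplies the $s$-th moment of the level by about $\rho$. When the updates run out, the oracle's chance of survival is controlled by that moment.

\begin{theorem}\label{th:crit_up}
Consider the critical regime and $\eps>0$. For all sufficiently large $m$ and $N$, there is an uncoded $m$-policy which sends each chunk once and has starvation probability at most
\[
P^\star(B)+(\rho+\eps)^m+CN^{-1/2}\log^3N .
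\]
\end{theorem}
\bp Fix $\rho'$ with $\rho<\rho'<\min(1,\rho+\eps)$. Choose $h$ and $s$ with $\EE[\xi_h^s]<\rho'$. Then all $h_k(0)$ are positive. Let $\tau'$ be the first time at which $\min_k(h_k+W_k)\le\delta$, or $Z\ge A$, or $t=A$. As $\delta\downarrow0$ and $A\uparrow\infty$, it increases to $\tau_h$. By dominated convergence we can fix $\delta<\min_kh_k(0)/2$ and $A\ge2$ with $\EE[Z(\tau')^s]<\rho'$. We use the policy of section~\ref{sec:algo}, with $M$ a large constant.

\emph{Step 1: the policy is feasible, and safe until $U+t_J$.} Let $\mathcal G$ be the event that $\Xi(3N)\le L$, that all packets started by time $3N$ have delay at most $L$, and that $|D_k(t)-r_kt|\le r_kB/2$ for all $k$ and all $t\le2U_0$. By lemma~\ref{lem:renewal}, $\PP[\mathcal G^c]$ is at most $Ce^{-cm^2}$ plus a negligible term.

Work on $\mathcal G$. The path of $V$ on $[0,t]$ has been observed by time $U+t+L$, and $D(U+t)-D(U)-rt=V(t)+O(L)$ for $U+t\le2N$. Hence
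\begin{equation}\label{eq:virtual}
Q(U+t)=q_0+\sm{V(t)}+O(L),
\end{equation}
and under $b^j$ the link buffers at time $U+t$ are $Y^j(t)+O(L)$.

We argue by induction on $j<J$ with $U+t_j\le T$. Note that $L=o(q_j)$, and that $\delta\le q_j/q_{j-1}\le2A$ for $j\ge1$. At time $U+t_j$, the link buffers lie in $[cq_j,q_j+O(L)]$, both under the old curve and under $b^j$. Both curves have slope $O(1/q_j)$. Over the next $2Mq_j$ units of time they therefore move by $O(1)$, while $D(t)-rt$ moves by $O(\sqrt{Lq_j})=o(q_j)$. This has three consequences when $M$ is large.
\begin{itemize}
\item The interpolation has slope at most $2/M\le\min_kr_k/2$.
\item At the time of the update, each link buffer is at most $2q_j$, and $y_k$ has slope at least $r_k/2$. By \eqref{eq:round}, every chunk already started is due before $U+t_j+Mq_j$. So the update changes only packets not yet started.
\item The link buffers stay above $cq_j/2$ until $U+t_j+2Mq_j$, and $t_{j+1}>t_j+2Mq_j$.
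\end{itemize}
From then until $U+t_{j+1}$, the link buffers are at least $\delta q_j-O(L)\ge1$. So there is no starvation up to time $\min(T,U+t_J)$.

It remains to bound the probability that $\mathcal G$ holds, $U+t_J<T$, and $Q>-1$ on $[0,T]$. If $q_J<\log^3N$, then $\inf_{[0,T]}Q\in[-1,2\log^3N]$ by \eqref{eq:virtual}. By \eqref{eq:min} this has probability $O(N^{-1/2}\log^3N)$. Otherwise $J=m$, and the following event $I$ holds: for all $j\le m$, we have $q_j\ge\log^3N$ and the residual delays of $\hat D$ at $t_j$ are at most $L$.

\emph{Step 2: contraction.} Suppose that $q_j\ge\log^3N$ and that the residual delays at $t_j$ are at most $L$. By the functional central limit theorem, $(V(t_j+q_j^2\,\cdot)-V(t_j))/q_j$ converges in law to $W$, uniformly in the past. Since $h$ is Lipschitz, $Z(\tau')$ is an almost surely continuous functional of $W$. The ratio $q_{j+1}/q_j$ is bounded. So for large $N$, the conditional mean of $(q_{j+1}/q_j)^s$ is at most $\rho'$. Therefore
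\begin{equation}\label{eq:contract}
\EE[q_m^s;I\mid q_0]\le q_0^s\,(\rho')^m .
\end{equation}

\emph{Step 3: survival of the oracle.} Put $u=T-U-t_m>0$. By \eqref{eq:virtual}, survival requires $q_m+\sm{V(t)-V(t_m)}\ge-CL$ on $[t_m,t_m+u]$. Apply \eqref{eq:min} to $\hat D$ at $t_m$. On $I$, the conditional probability of this requirement is at most $C\min(1,q_m/\sqrt u)\le Cq_m^su^{-s/2}$. Since $1\le q_0\le2B$ on $\mathcal G$, it suffices to bound
\[
\Sigma=\EE\big[q_m^s\,(T-U-t_m)^{-s/2};\ I,\ U+t_m<T,\ 1\le q_0\le2B\big].
\]
The process $\hat D$ is independent of $(U,q_0)$. So the law of $(t_m,q_m,\indic_I)$ given $(U,q_0)$ depends only on $q_0$.

By the Berry--Esseen theorem, a sum of $n$ delays of link $1$ falls in a given interval of length $x$ with probability at most $C(1+x)/\sqrt n$. Conditioning on $X_1(n+1)$, we get $\PP[D_1(t)=n]\le C/\sqrt t$ for $n\ge r_1t/2$. For smaller $n$ the same bound follows from Chebyshev's inequality. Hence $\PP[q_0=i\mid U]\le C/\sqrt{U_0}$ for every $i$.

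Finally, for every real $x$,
\[
\frac1{U_0}\int_{U_0}^{2U_0}(x-u)^{-s/2}\,\indic\{u<x\}\,du\le CU_0^{-s/2}.
\]
Summing over $i\le2B$ and using \eqref{eq:contract} gives
\[
\Sigma\le C\big(B/\sqrt{U_0}\big)^{1+s}(\rho')^m\le Cm^2(\rho')^m .
\]
For large $m$ we have $Cm^2(\rho')^m+Ce^{-cm^2}\le(\rho+\eps)^m$. \ep

\subsection{Performance in underload}
By \eqref{eq:lr}, a policy is close to the oracle if it starves only at low levels. We bound the level at starvation on every sample path, by a single random variable that has an exponential tail under $\tP$.

\begin{theorem}\label{th:under_up}
In underload, for all sufficiently large $B$ and all $m\ge0$, there is an uncoded $m$-policy, which may repeat chunks, with starvation probability at most
\[
B^C\exp\big(-\theta B(1-e^{-c2^m})\big).
\]
\end{theorem}
\bp A static policy has starvation probability at most $Ce^{-cB}$ by~\cite[Theorem 2(ii)]{CSE}. This covers $m<m_0$, after decreasing $c$. For $m\ge m_0$ we use the policy of section~\ref{sec:algo} with
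\[
J=\min\big(m-m_0,\lceil\log_2\log_2B\rceil\big),\qquad g=B2^{-2^J}+\log B .
\]
Let $\Xi$ be the maximum of $g$ and of the variable $\Xi(B^2)$ of lemma~\ref{lem:renewal}(i), defined with $\tilde r$ in place of $r$. By that lemma under $\tP$, we can fix $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:xi}
\tE[e^{\theta\lambda\Xi}]\le B^Ce^{\theta g}.
\end{equation}
We then choose $A$ and $A'$ large, and finally $\beta$ small. Let $F(t)$ be the length of the longest prefix of held chunks. Let the \emph{gap} $\Gamma(t)$ be the largest held index minus $F(t)$, with $\Gamma(0)=0$. Starvation at time $t$ implies
\begin{equation}\label{eq:loss}
Q(t)<\sm{D(t)}-F(t).
\end{equation}

\emph{Step 1: a phase of stage 1 is safe.} Consider a phase that starts at time $S$ and level $q$. By \eqref{eq:round} there is a constant $C_1$, depending only on the links, with the following property. Put
\[
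i_\pm=\tilde R(t-S)\pm C_1(\mathrm{dev}(t)+1)/3 .
\]
At time $t$, all list items in positions up to $i_-$ are held, and none beyond $i_+$ is held. So the gap consists of part of the old gap, and of list items with positions in $(i_-,i_+]$. The old gap is closed once $i_-\ge\Gamma(S)$. Thus
\begin{equation}\label{eq:gap}
\Gamma(t)\le C_1(\mathrm{dev}(t)+1)+\Gamma(S)\,\indic\{i_-<\Gamma(S)\}.
\end{equation}
The jumps of $\mathrm{dev}$ are at most $1$. So throughout the phase, including its end, $Q\ge A(\mathrm{dev}+g-1)$. In particular $\mathrm{dev}+1\le Q/A$ and $g\le2Q/A$. We also have
\begin{equation}\label{eq:drain}
|Q(t)-q+\nu(t-S)|\le K\,\mathrm{dev}(t).
\end{equation}
For $A\ge2K$, the phase therefore lasts at most $q/\nu$, and $Q\le2q$ during it.

Assume that $\Gamma(S)\le C_1q/A$, as is true for the first phase. If $Q(t)\le q/2$, then \eqref{eq:drain} gives $t-S\ge q/(4\nu)$. So $i_-\ge\Gamma(S)$ for large $A$, and \eqref{eq:gap} gives $\Gamma(t)\le C_1Q(t)/A$. In particular the assumption passes to the next phase. If $Q(t)>q/2$, then \eqref{eq:gap} gives $\Gamma(t)\le3C_1Q(t)/A$.

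At most $KJ\le g$ packets are discarded in stage 1. Hence $\sm D-F\le\Gamma+g\le(3C_1+2)Q/A<Q$. By \eqref{eq:loss} there is no starvation in stage 1.

\emph{Step 2: stage 1 ends at a level of order $\Xi$ at most.} Let $q_0=B,q_1,\dots$ be the levels at the boundaries of the phases. Stage 1 lasts at most $2B/\nu$, so the definition of $\Xi$ applies to every phase. With $A_1=A(2+\nu^{-1/2})$, the stopping rule gives
\[
q_{j+1}\le A\big(2\Xi+\sqrt{\Xi q_j/\nu}\big)\le A_1\max\big(\Xi,\sqrt{\Xi q_j}\big).
\]
So $x_j=\max(1,q_j/(A_1^2\Xi))$ satisfies $x_{j+1}\le\sqrt{x_j}$, and $x_0\le2^{2^J}$. If all $J$ phases are run, then $x_J\le2$. If the stage stops because $q_{j+1}>q_j/2$, the displayed inequality gives $q_{j+1}\le2A_1^2\Xi$. Otherwise it stops at a level at most $Ag\le A\Xi$.

From now on, $S$ and $q$ denote the time and the level at the start of stage 2. In all cases,
\begin{equation}\label{eq:start}
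\log B\le q\le\min(2B,\,2A_1^2\Xi),\qquad\Gamma(S)\le3C_1q/A .
\end{equation}
In particular, stage 2 also ends before time $B^2$.

\emph{Step 3: starvation in stage 2.} Put $\beta'=(6RA'+2)\beta$. After $x\le3RA'q$ arrivals in this stage, the completed blocks contain at least the first $x/(1+2\beta)-n\ge x-\beta'q$ missing chunks. For large $B$ we have $KJ\le\beta'q$. Hence
\begin{equation}\label{eq:block}
\sm{D(t)}-F(t)\le2\beta'q+\Gamma(S)\,\indic\{x<\Gamma(S)+\beta'q\}\le q/2 .
\end{equation}
Suppose that starvation occurs at a time $t$ in stage 2. We show that $Q(t)\le\lambda\Xi$. By \eqref{eq:start}, $2\beta'q\le\lambda\Xi/2$ for small $\beta$. With \eqref{eq:loss}, this settles the case where the indicator vanishes.

If the indicator equals $1$, then $x\le\tilde Rq/4$ for large $A$ and small $\beta$. Also $t-S\ge q/2$, because $Q(t)\le q/2$. So at most $\tilde Rq/4$ packets arrived in $(S,S+q/2]$. This forces $\Xi\ge cq$, with $c$ independent of $A,A',\beta$. For large $A$ we get $\Gamma(S)\le\lambda\Xi/2$, and again $Q(t)\le\lambda\Xi$.

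By \eqref{eq:lr}, starvation in stage 2 has probability at most $Ce^{-\theta B}\,\tE[e^{\theta\lambda\Xi}]$.

\emph{Step 4: starvation in stage 3.} Let $u_1=A'q$. For a small $\eps_1$ depending only on $r$, define
\[
E=\{\|D(S+u)-D(S)-ru\|\le\eps_1u\ \text{ for all }u\ge u_1\}.
\]
On $E$, stage 2 lasts exactly $u_1$. By \eqref{eq:block} and \eqref{eq:round}, for all $u\ge u_1$,
\[
F(S+u)\ge\sm{D(S)}-q+Ru-C\eps_1u-C\ge S+u-B,
\]
where we used $\sm{D(S)}-q=S-B$ and $R>1$. So on $E$ there is no starvation in stage 3.

Chernoff's bound gives constants $c,C$, independent of $A'$, such that $\PP[E^c\mid\cF_S]\le Ce^{-cA'q}$ whenever $\|e(S)\|\le cA'q$. For large $A'$ this is at most $Ce^{-\theta q}$. If instead $\|e(S)\|>cA'q$, some link has no arrival for a time $cA'q$. Then $\Xi\ge c'A'q$ with $c'$ independent of $A'$, so $q\le\lambda\Xi$ for large $A'$. In both cases $e^{\theta q}\,\PP[E^c\mid\cF_S]\le Ce^{\theta\lambda\Xi}$. By \eqref{eq:lr} at $S$, we get $\PP[E^c]\le Ce^{-\theta B}\,\tE[e^{\theta\lambda\Xi}]$.

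By \eqref{eq:xi}, the total starvation probability is at most $B^Ce^{-\theta(B-g)}$. Since $g\le B2^{-2^{m-m_0}}+1+\log B$, the theorem follows. \ep

\subsection{The number of updates needed for aggregation}
The upper and lower bounds combine into the two laws stated in the introduction.

\begin{corollary}\label{cor:main}
(i) In the critical regime, for every $\eps\in(0,\rho)$ and all sufficiently large $m$ and $N$,
\[
\sqrt N(\rho-\eps)^m-C\log^2N\le\Delta_m(B)\le\sqrt N(\rho+\eps)^m+C\log^3N .
\]
For fixed $\alpha\in(0,1/2)$, the least $m$ with $\Delta_m(B)\le N^\alpha$ is
\[
\big(\tfrac12-\alpha+o(1)\big)\frac{\log N}{\log(1/\rho)} .
\]

(ii) In underload, for all sufficiently large $B$ and all $m\ge0$,
\[
Be^{-C2^m}-C\le\Delta_m(B)\le CBe^{-c2^m}+C\log B .
\]
For fixed $\alpha\in(0,1)$, the least $m$ with $\Delta_m(B)\le B^\alpha$ is $\log_2\log B+O(1)$.

Both statements remain true if only uncoded policies are allowed.
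\end{corollary}
\bp (i) By \eqref{eq:min}, for $0\le g\le\sqrt N$,
\[
(cg-CL)/\sqrt N\le P^\star(B)-P^\star(B+g)\le C(g+L)/\sqrt N .
\]
Apply theorems~\ref{th:crit_low} and~\ref{th:crit_up} at $B+g$, with $\eps/2$ in place of $\eps$.

(ii) The lower bound is in theorem~\ref{th:under_low}. For the upper bound, compare theorem~\ref{th:under_up} at $B+g$ with the lower bound on $P^\star(B)$ in \eqref{eq:descent}.

The claims on the least $m$ follow because $\Delta_m$ is nonincreasing in $m$. \ep

\section{Case studies}\label{sec:cases}

\subsection{Links with equal variability}
When the $v_k$ are equal, for instance when the links are identical, the optimization over splits in \eqref{eq:rho} can be solved.

\begin{proposition}
(i) If $v_1=\dots=v_K$, the constant split $h\equiv(1/K,\dots,1/K)$ minimizes $\EE[\xi_h^s]$ for every $s\in(0,1)$.

(ii) If moreover $K=2$, then with $\omega=(2\log2)/\pi$,
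\[
\rho=\min_{0<s<1}\frac{2^{-s/2}}{\cos(\pi s/4)}=\sqrt{1+\omega^2}\;e^{-\omega\arctan\omega}\approx0.9099 .
\]
\end{proposition}
\bp (i) The process with coordinates $W_k^\circ=W_k-\sm W/K$ is Gaussian, exchangeable and independent of $Z$. Given $Z$, the event $\{\tau_h>t\}$ says that $h+W^\circ$ lies in a convex set of paths, and this set is invariant under permutations of the links. Gaussian measures are log-concave~\cite{Borell}. So $\PP[\tau_h>t\mid Z]$ is a log-concave and permutation invariant function of $h$. It cannot decrease when $h$ is averaged over all permutations, and this average is the constant split. The claim follows from lemma~\ref{lem:bm}(i).

(ii) Use polar coordinates $(\varrho,\phi)$ in the quadrant, with $\phi$ measured from the diagonal. The function $\varrho^s\cos(s\phi)$ is harmonic. It equals $2^{-s/2}$ at the starting point $(1/2,1/2)$, and $\xi_h^s\cos(\pi s/4)$ at the exit point. Along the path it is dominated by $\sup_{t\le\tau_h}Z(t)^s$, which is integrable. Optional stopping gives $\EE[\xi_h^s]=2^{-s/2}/\cos(\pi s/4)$. The minimum is attained where $\tan(\pi s/4)=\omega$. \ep

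So for two identical links at critical load, the gap to the oracle is asymptotically halved by every $7.3$ updates, down to the additive term of theorem~\ref{th:crit_up}. This rate is the same for all delay distributions satisfying assumption~\ref{as:iid}, and no code improves it.

\subsection{Exponential delays}
For exponential delays we have $v_k=r_k$ and $G_k(a)=-\log(1-a/r_k)$. Assumption~\ref{as:cramer} holds for every $R>1$. Indeed, take $\theta$ to be the positive root of $R(1-e^{-\theta})=\theta$, and $a_k=r_k(1-e^{-\theta})$.

For $K$ identical links, the static guarantee of~\cite[Theorem 2(ii) and Proposition 2(i)]{CSE} has exponent $\theta/K$. It therefore calls for $K$ times the oracle's pre-buffering time. By theorems~\ref{th:under_low} and~\ref{th:under_up}, $m$ updates bring the exponent to within $\exp(-\Theta(2^m))$ of $\theta$, and no closer.

\section{Conclusion}\label{sec:conclusion}
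For independent links with i.i.d. light-tailed delays, we have determined how much feedback link aggregation takes. At critical load the gap to the oracle decays exponentially in the number of updates, at the exact rate $\rho$, down to a polylogarithmic amount of pre-buffering. In underload, under a Cram\'er condition, it decays doubly exponentially. Coding changes neither law.

Several questions remain open. We have evaluated $\rho$ in closed form only for two links with equal variability. The constants multiplying $2^m$ in underload are not matched. Overload and Markovian delays, both considered in~\cite{CSE}, are not treated here.

\begin{table}[!htbp]
\begin{center}
\begin{tabular}{|l l|}
\hline
 & \underline{General}\\
$N,K,B,m$ & chunks, links, pre-buffering time, updates\\
$\sm x$, $\|x\|$ & sum of coordinates, maximum norm\\
$D_k(t)$, $e_k(t)$ & arrival count and residual delay of link $k$\\
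$Q(t)$, $w_t$ & level and waste\\
$P_m$, $P^\star$ & starvation probabilities of the best $m$-policy and of the oracle\\
$\Delta_m$ & extra pre-buffering time with $m$ updates\\
 & \underline{Critical regime}\\
$v_k$, $W$, $Z$ & variance rates, limiting fluctuations, limiting level\\
$h$, $\tau_h$, $\xi_h$ & split, exit time, level at exit\\
$\rho$ & decay rate of the gap per update\\
 & \underline{Underload}\\
$\theta$ & starvation exponent of the oracle\\
$\tP$, $\tilde r$, $\nu$ & tilted measure, tilted rates, drain speed\\
\hline
\end{tabular}
\end{center}
\caption{Index of notation}
\end{table}

\end{document}
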